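# Lifted envelope inequalities for the integer single node flow set with any number of lower and upper bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the integer single node flow set whose arcs fall into $k$ classes, each with integer bounds $0\le\ell_i<u_i\le D$, where $D$ limits the total flow. Agra and Constantino described its convex hull for one class, and for two classes with zero lower bounds. We characterize all facets for every $k$ and obtain a complete description in the original variables. For fixed $k$, its coefficients are computed in polynomial time and separation is linear in the number of arcs. With zero lower bounds and $k\ge2$, every nontrivial facet is lifted from at most $\max\{k+1,2k-2\}$ arcs, and this number is best possible for liftings that preserve the value of a full module in each class. If the lower bounds are zero, the capacities are divisible and the nonzero remainders of $D$ are distinct, the description has a closed form and polynomial separation for unbounded $k$.

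*Keywords:* Mixed integer programming; Single node flow set; Convex hull; Lifting; Separation

## 1. Introduction

Many cutting planes for fixed charge models come from relaxations that keep one flow constraint and the variable bounds of its arcs. A complete description of such a relaxation tells us which cuts it can provide. We consider the integer single node flow set

$$\mathcal X=\Big\{(y,x)\in\mathbb Z_+^n\times\mathbb R^n:\ \sum_{t\in N}x_t\le D,\ \ \ell_iy_t\le x_t\le u_iy_t,\ t\in N_i,\ i=1,\dots,k\Big\}.$$

The nonempty classes $N_1,\dots,N_k$ partition the set $N$ of $n$ arcs, and the data are integers with $0\le\ell_i<u_i\le D$. We write $\mathcal P=conv(\mathcal X)$.

For binary $y$, Padberg, Van Roy and Wolsey (1985) found the convex hull under a constant capacity. Wolsey and Yaman (2021) treat generalizations of that set, and Grobben, Moura and Yaman (2025) give an extended formulation for uniform lower and upper bounds. For general integer $y$, Klabjan and Nemhauser (2002) derive families of facets. Pochet and Wolsey (1995) introduce partition inequalities for divisible capacities, with partial results for $\mathcal X$, and Kianfar (2012) extends them by $n$-step mixed integer rounding. Agra and Constantino describe $\mathcal P$ for two arcs with zero lower bounds (2006a), for $k=1$ (2006b), and for $k=2$ with zero lower bounds (2016). The last result, based on lifted Euclidean inequalities, is the closest to ours. We know of no complete description for three arbitrary capacities. The general algorithms of Hildebrand, Oertel and Weismantel (2015) require a fixed number of integer variables, whereas $n$ is unrestricted here.

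In this paper we remove the restrictions on the number of classes and on the lower bounds. We use two earlier ideas. The passage to integer knapsack sets by eliminating the flows follows Agra and Constantino (2006a). The use of a lower convex envelope to lift a pair $(y_t,x_t)$ is familiar from flow covers (Gu, Nemhauser and Savelsbergh, 1999; Louveaux and Wolsey, 2003). Our contribution is to determine exactly which inequalities must be lifted, and how many arcs they need.

Section 2 introduces the knapsack sets and their envelopes. Section 3 characterizes the facets and describes $\mathcal P$. The next two sections assume zero lower bounds: Section 4 gives the sharp number of arcs, and Section 5 treats divisible capacities.

## 2. Knapsack sets and their envelopes

We regard arc $t\in N_i$ as $y_t$ *modules*, each carrying a load in $[\ell_i,u_i]$. The set $\mathcal X$ contains the origin and the $2n$ points with a single module loaded at one of its bounds. These points generate the cone defined by the *trivial* inequalities $\ell_iy_t\le x_t\le u_iy_t$. Hence the polyhedron $\mathcal P$ is full-dimensional, and the trivial inequalities define all its facets through the origin. Every other facet has the form

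$$\sum_{t\in N}(c_tx_t-f_ty_t)\le\alpha,\qquad\alpha>0.\tag{2.1}$$

A module of load $r$ on arc $t$ contributes $g_t(r)=c_tr-f_t$ to the left-hand side.

List the positive bounds as $a=(a_1,\dots,a_q)$, class by class, so that $k\le q\le2k$. Let $B_i$ contain the one or two indices belonging to class $i$. The *price vector* of (2.1) is $\pi=(\alpha,p_1,\dots,p_q)$, where

$$p_b=\max_{t\in N_i}g_t(a_b),\qquad b\in B_i.$$

Vectors in $\mathbb R^{q+1}$ have coordinates $0,\dots,q$, and $e_0,\dots,e_q$ are the unit vectors. Put $\hat a=(D,a)$ and $\bar z=(1,-z)$, so that $\hat a\bar z=D-az$ and $\pi\bar z=\alpha-pz$. Define the knapsack sets

$$\mathcal Y=\{z\in\mathbb Z_+^q:az\le D\},\qquad\mathcal Y_i=\{z\in\mathcal Y:\ell_i<D-az<u_i\}.$$

The set $W_i$ of *labels* of class $i$ consists of the vectors $\bar z$ for $z\in\mathcal Y_i$, the vectors $e_b$ for $b\in B_i$, and the zero vector if $\ell_i=0$.

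**Proposition 2.1.** *Inequality (2.1) is valid for $\mathcal X$ if some $\pi=(\alpha,p)$ satisfies*

$$\pi\bar z\ge0\quad(z\in\mathcal Y),\qquad g_t(\hat aw)\le\pi w\quad(t\in N_i,\ w\in W_i,\ i=1,\dots,k).\tag{2.2}$$

*Conversely, the price vector of a valid inequality satisfies (2.2).*

**Proof.** Fix $y$ and maximize the left-hand side of (2.1) over the loads of the modules. These range over a box cut by one inequality. At an optimal vertex at most one load is strictly between its bounds, and if there is one, the total load is $D$.

For $b\in B_i$, let $z_b$ count the modules of class $i$ with load $a_b$. Empty modules contribute at most zero, so the modules at their bounds contribute at most $pz\le\alpha$. If there is a further module, on $t\in N_i$, then $z\in\mathcal Y_i$ and that module contributes $g_t(D-az)\le\alpha-pz$. This proves validity.

Conversely, choose an arc $t_b$ attaining each $p_b$. Let $\xi(z)\in\mathcal X$ have $z_b$ modules of load $a_b$ on $t_b$, for every $b$. For $z\in\mathcal Y_i$ and $t\in N_i$, obtain $\xi(z,t)\in\mathcal X$ by adding a module of load $D-az$ on $t$. These points give the conditions involving $\bar z$. The conditions for $e_b$ hold by definition. If $\ell_i=0$, arbitrarily many empty modules can be added, so $g_t(0)\le0$. ∎

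Call $\pi=(\alpha,p)$ *admissible* if $\alpha>0$ and $\pi\bar z\ge0$ for all $z\in\mathcal Y$. Given such a vector, draw each label $w\in W_i$ at the point $(\hat aw,\pi w)$ of the plane. Let $h_i^\pi$ be the lower convex envelope of these points on $[\ell_i,u_i]$.

An *edge* of $h_i^\pi$ is an affine function $g$ with $g(\hat aw)\le\pi w$ for all $w\in W_i$, and with equality at two different abscissae. Let $W_i(g)$ be the set of labels where equality holds. For $b\in B_i$, the label $e_b$ is the only label at its end of the interval, so it lies on exactly one edge. Define

$$L_0=\operatorname{span}\{\bar z:z\in\mathcal Y,\ \pi\bar z=0\},\qquad L_i(g)=\operatorname{span}\{w-w':w,w'\in W_i(g)\}\cap\hat a^\perp.$$

The space $L_i(g)$ records which changes of $\pi$ keep the labels of $g$ collinear.

**Proposition 2.2.** *A vector $\pi'$ is orthogonal to $L_i(g)$ if and only if some affine function $g'$ satisfies $g'(\hat aw)=\pi'w$ for all $w\in W_i(g)$. In particular, $L_i(g)\subseteq\pi^\perp$.*

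**Proof.** If $U$ is the span of the differences, then $L_i(g)^\perp=U^\perp+\mathbb R\hat a$. Moreover, $\pi'-c'\hat a\in U^\perp$ means that $(\pi'-c'\hat a)w$ is constant on $W_i(g)$. ∎

We also need the following result.

**Theorem 2.3** (Cook, Hartmann, Kannan and McDiarmid, 1992; Hartmann, 1989). *Let a rational polytope in $\mathbb R^q$ be given by $m$ inequalities, each of encoding size at most $\varphi$. Its integer hull has at most $2m^q(6q^2\varphi)^{q-1}$ vertices. For fixed $q$ they can be listed in polynomial time.*

## 3. Lifted envelope inequalities

For an admissible $\pi$, assign to each arc $t\in N_i$ any edge $g_t$ of $h_i^\pi$. We call the resulting inequality (2.1) a *lifted envelope inequality*. It is valid by Proposition 2.1. All assignments together are expressed by

$$\sum_{i=1}^k\sum_{t\in N_i}\max\{cx_t-fy_t:\ r\mapsto cr-f\text{ is an edge of }h_i^\pi\}\le\alpha.\tag{3.1}$$

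An assignment has price vector $\pi$ exactly when, for each $b\in B_i$, some arc of $N_i$ receives the edge containing $e_b$.

**Theorem 3.1.** *An inequality (2.1) with price vector $\pi$ defines a facet of $\mathcal P$ if and only if*

*(a) $\pi$ is admissible;*

*(b) $g_t$ is an edge of $h_i^\pi$ for all $i$ and all $t\in N_i$;*

*(c) the space $L_0+\sum_i\sum_{t\in N_i}L_i(g_t)$ has dimension $q$.*

**Proof.** *Necessity.* Proposition 2.1 gives (2.2), and hence (a). Suppose that $\pi'=(0,p')$ and affine functions $g'_t$ satisfy with equality every condition of (2.2) that is tight at $(\pi,g)$. The system is finite, so $(\pi,g)\pm\varepsilon(\pi',g')$ satisfy it for small $\varepsilon>0$. The facet is then the average of two valid inequalities with right-hand side $\alpha>0$, and both must coincide with it. Thus all $g'_t$ vanish, and so does each $p'_b=g'_{t_b}(a_b)$.

If (b) fails for $t$, its tight labels have at most one abscissa. Take a nonzero $g'_t$ vanishing there, with all other components zero. This is a contradiction. If (c) fails, the orthogonal complement of the space has dimension at least two, so it contains a nonzero vector $(0,p')$. Proposition 2.2 supplies the functions $g'_t$, again a contradiction.

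*Sufficiency.* The inequality is valid. Let $F$ be its face. Some $\bar z$ satisfies $\pi\bar z=0$ or lies on an assigned edge, since otherwise the space in (c) would be orthogonal to both $e_0$ and $\hat a$. So $F$ contains a point $\xi(z)$ or $\xi(z,t)$.

Let $\sum_t(c'_tx_t-f'_ty_t)=\alpha'$ hold on $F$. After subtracting a multiple of the equation of $F$, assume $\alpha'=0$. Put $g'_t(r)=c'_tr-f'_t$. It suffices to show that $g'_{t^*}=0$ for an arbitrary arc $t^*$.

In each class choose one representative arc for each assigned edge, with $t^*$ among the representatives. Take $t_b$ to be the representative of the edge containing $e_b$. Put $p'_b=g'_{t_b}(a_b)$ and $\pi'=(0,p')$. If $\pi\bar z=0$, then $\xi(z)\in F$, so $\pi'\bar z=0$. For a representative $t\in N_i$ we have

$$g'_t(\hat aw)=\pi'w\qquad\text{for all }w\in W_i(g_t).$$

For $w=\bar z$ this follows from $\xi(z,t)\in F$. For $w=e_b$ it holds because $t=t_b$. For $w=0$ it holds because adding an empty module on $t$ keeps a point in $F$.

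By Proposition 2.2 and (c), $\pi'$ is a multiple of $\pi$. Since $\alpha>0$, it is zero. Hence $g'_{t^*}$ vanishes at two abscissae, and is zero. ∎

Call an admissible $\pi$ *critical* if

$$\dim\Big(L_0+\sum_{i=1}^k\ \sum_{g\text{ edge of }h_i^\pi}L_i(g)\Big)=q.$$

We identify positive multiples. The critical vectors depend on $D$ and the bounds, but not on the sizes of the classes.

**Theorem 3.2.** *(i) For every $k$, $\mathcal P$ is described by the trivial inequalities and the inequalities (3.1) of the finitely many critical vectors.*

*(ii) If every class has at least $q+2$ arcs, every critical vector is the price vector of a facet.*

*(iii) For fixed $k$ there are $\mathcal O((\log2D)^{3q(q-1)})$ critical vectors. They and their edges can be listed in time polynomial in $\log2D$, independently of $n$. Separation over $\mathcal P$ then takes $\mathcal O(n(\log2D)^{3q^2})$ arithmetic operations.*

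**Proof.** By Theorem 3.1, every nontrivial facet is a lifted envelope inequality of a critical vector. This gives (i), apart from finiteness, which is shown below.

For (ii), choose at most $q$ edges whose spaces span $\pi^\perp$ together with $L_0$. Assign them, and the edges containing the labels $e_b$, to arcs of their classes. Give the other arcs arbitrary edges and apply Theorem 3.1.

For (iii), replace $\mathcal Y$ and each $\mathcal Y_i$ by the vertex set of its convex hull. Admissibility and the envelopes do not change. Neither do $L_0$ and $L_i(g)$, because a tight $\bar z$ is a convex combination of tight vertices. The strict inequalities defining $\mathcal Y_i$ can be written as $\ell_i+1\le D-az\le u_i-1$. By Theorem 2.3, the reduced sets have at most $\nu=\mathcal O((\log2D)^{q-1})$ elements each and can be listed in polynomial time.

Fix labels $w,w'\in W_i(g)$ with different abscissae. Projecting onto $\hat a^\perp$ along $w'-w$ shows that $L_i(g)$ is spanned by the vectors

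$$(\hat aw'-\hat aw)(w''-w)-(\hat aw''-\hat aw)(w'-w),\qquad w''\in W_i(g).$$

List this vector for every triple of reduced labels of a class, and add $\bar z$ for every vertex $z$ of $conv(\mathcal Y)$. The list has $\mathcal O(\nu^3)$ members and does not depend on $\pi$. Every critical vector spans the orthogonal complement of $q$ independent members.

We enumerate these $\mathcal O(\nu^{3q})$ choices and normalize to $\alpha=1$ where possible. For each candidate we test admissibility, compute $k$ planar envelopes and check the rank. Each envelope has $\mathcal O(\nu)$ edges, so all inequalities (3.1) are evaluated in $\mathcal O(n\nu^{3q+1})$ operations. The maximizing edges give a violated linear inequality if there is one. ∎

The convex hull of the set with $\sum_tx_t=D$ is a face of $\mathcal P$, so Theorem 3.2 describes it as well.

## 4. The number of arcs needed for lifting

From now on all lower bounds are zero. Thus $q=k$, and after merging classes of equal capacity we may assume $a_i=u_i$ and $a_1<\dots<a_k$. The edge of $h_i^\pi$ containing $e_i$ is its *last edge*.

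We say that a nontrivial facet is *lifted from* $S\subseteq N$ if $S$ meets every class and deleting the terms outside $S$ leaves a facet of the flow set on $S$ with the same price vector. By Theorem 3.1, a nontrivial facet on such a set $S$ extends to a facet on $N$ when the other arcs receive arbitrary edges. We determine how large $S$ must be.

**Proposition 4.1.** *For every nontrivial facet other than $\sum_tx_t\le D$, some $z^*\in\mathcal Y$ satisfies $pz^*=\alpha$ and $az^*<D$.*

**Proof.** Otherwise $L_0\subseteq\hat a^\perp$, and condition (c) makes $\pi$ a multiple of $\hat a$. All labels then lie on one line through the origin, so the facet is $\sum_tx_t\le D$. ∎

**Theorem 4.2.** *Let the lower bounds be zero, let $k\ge2$, and put $\kappa=\max\{k+1,2k-2\}$.*

*(i) Every nontrivial facet is lifted from at most $\kappa$ arcs. If $p$ is not a multiple of $a$, then $2k-2$ arcs suffice.*

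*(ii) For some $a_1,\dots,a_k,D$, there is a critical vector that is not the price vector of any facet when $n<\kappa$.*

**Proof of (i).** In each class select an arc with the last edge. We add arcs until (c) holds for the selection. For the facet $\sum_tx_t\le D$, each envelope has only one edge and nothing need be added. Otherwise take $z^*$ from Proposition 4.1, and consider $t\in N_i$ whose edge is not last.

Suppose $0\in W_i(g_t)$, so that $f_t=0$. Adding a module of small positive load on $t$ to $\xi(z^*)$ shows that $c_t\le0$. The edge also contains a label $\bar z$, with positive abscissa and nonnegative ordinate. Hence $g_t=0$ and $L_i(g_t)\subseteq L_0$, so $t$ is not needed.

The remaining edges contain only labels $\bar z$, so their spaces are orthogonal to $e_0$, $\hat a$ and $\pi$. If $p$ is not a multiple of $a$, these three vectors are independent, and $k-2$ further arcs suffice. If $p$ is a multiple of $a$, all labels $\bar z$ are collinear, so such an edge has $W_i(g_t)=\{\bar z:z\in\mathcal Y_i\}$. The sets $\mathcal Y_i$ are nested, and one further arc suffices.

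**Proof of (ii).** The case $k=2$ is Example 4.3 below. Let $k\ge3$. We use two capacities to create many edges, and let each further capacity place a label at the midpoint of a different edge.

*The lattice.* Let $G_0=0$, $G_1=1$ and $G_{j+1}=3G_j-G_{j-1}$. Put $v_j=(G_{k-j},G_j)$ for $0\le j\le k$. Since $v_{j-1}+v_{j+1}=3v_j$, all consecutive pairs are bases of the same lattice $\Lambda$. Their cones cover $\mathbb R_+^2$.

Let $\theta_j$ be the linear form equal to $1$ at $v_{j-1}$ and $v_j$. By the recurrence, $\theta_j(v_l)$ increases strictly as $l$ moves away from $\{j-1,j\}$. Hence $\theta_j$ has positive coefficients, and

$$\theta_j(v)\ge1\qquad\text{for all nonzero }v\in\Lambda\cap\mathbb R_+^2.\tag{4.1}$$

*The data.* Write $\theta=\theta_{k-1}$, $T(s,\zeta)=(2s,\theta(s,\zeta))$ and $\Psi(v)=T(v)-(1,1)$. In the rest of the proof $j$ ranges over $1,\dots,k-2$. For a large integer $M$, set

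$$\mu_j=\tfrac12(v_{j-1}+v_j),\qquad d_1=v_0,\qquad d_2=2v_0-v_1,\qquad d_{j+2}=Mv_0-\mu_j,$$

$$(a_i,p_i)=T(d_i),\qquad(D,\alpha)=\Psi(Mv_0).$$

Then $a_1<\dots<a_k<D$ are positive integers and $\alpha>0$. The vector $\bar z$ is drawn at $\Psi(\sigma(z))$, where $\sigma(z)=Mv_0-\sum_iz_id_i$.

Since $D-a_{j+2}<a_1$, the only $z\in\mathcal Y$ with $z_{j+2}>0$ is the unit vector. It has $\sigma(z)=\mu_j$ and label $w_j=e_0-e_{j+2}$. For $z\in\mathcal Y$ supported on the first two coordinates, $\sigma(z)$ is a nonzero point of $\Lambda\cap\mathbb R_+^2$. Conversely, for large $M$, each $v_l$ with $l\le k-1$ equals $\sigma(z^l)$ for such a vector $z^l$. The labels $\bar z^l$ and $w_j$ have abscissae in $(0,a_1)$, so they belong to every $W_i$.

*The vector $\pi$ is critical.* It is admissible by (4.1) and $\theta(\mu_j)>1$. The space $L_0$ is supported on coordinates $0,1,2$ and contains the independent vectors $\bar z^{k-2}$ and $\bar z^{k-1}$.

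Let $\eta_j$ be the affine function whose graph is $\Psi(\{\theta_j=1\})$. A point $\Psi(v)$ is strictly above this graph exactly when $\theta_j(v)>1$. By (4.1), no label $\bar z$ is below it. The point $\Psi(v_{k-1})=(1,0)$ is strictly above it, and $\eta_j$ is nonnegative at the larger abscissa of $\Psi(v_j)$. Thus the origin is strictly above it. So is each point $T(d_i)$, because $\theta_j(d_i)>0$ for large $M$.

It follows that $\eta_j$ is an edge of every $h_i^\pi$ and is never a last edge. Its space contains $\bar z^{j-1}+\bar z^j-2w_j$, whose only nonzero coordinate beyond $2$ is $j+2$. With $L_0$, these $k-2$ vectors span a space of dimension $k$.

*The last edge of class $j+2$ has space $\{0\}$.* Write $\theta(s,\zeta)=2\rho s+\beta\zeta$, with $\rho,\beta>0$. Shear the plane so that $w$ has ordinate $\Delta(w)=\pi w-\rho\hat aw$. If $\sigma(z)=(s,\zeta)$, then

$$\Delta(\bar z)=\beta\zeta+\rho-1\ge\rho-1,$$

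with equality for the label $e_0-e_1\in W_{j+2}$. From $\theta(v_{k-1})=1$ we get $\rho-1=-\rho-\beta G_{k-1}$. This is less than both $\Delta(0)=0$ and $\Delta(e_{j+2})=-\beta(G_{j-1}+G_j)/2$.

So $e_0-e_1$ is a lowest label and is strictly lower than $e_{j+2}$. Among the labels other than $e_{j+2}$, it also has strictly the largest abscissa. The last edge therefore contains exactly these two labels, and its space is $\{0\}$.

*Counting arcs.* Only $e_{j+2}$ and $w_j$ have a nonzero coordinate $j+2$ among the labels. An edge containing $w_j$ equals $\eta_j$, since $w_j$ is drawn midway between $\bar z^{j-1}$ and $\bar z^j$. If no arc receives $\eta_j$, the space in (c) is thus orthogonal to both $\pi$ and $e_{j+2}$, and (c) fails. A facet with price vector $\pi$ consequently needs $k-2$ arcs for the distinct functions $\eta_j$, and $k$ more for the last edges. ∎

**Example 4.3.** Let $a=(3,5)$, $D=7$ and $\pi=(6,3,5)$. The vectors $z=(2,0),(0,1),(1,0)$ are drawn at $(1,0),(2,1),(4,3)$, respectively. The edges of $h_1^\pi$ are $0$, $r-1$ and $2r-3$. Those of $h_2^\pi$ are $0$, $r-1$ and $2r-5$.

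The space $L_0$ is a line not contained in $\hat a^\perp$. The only edge with a nonzero space is $r-1$ in class 2. So $\pi$ is critical, and a facet with this price vector needs that edge and both last edges. With $N_1=\{1\}$ and $N_2=\{2,3\}$ we obtain the facet

$$(2x_1-3y_1)+(2x_2-5y_2)+(x_3-y_3)\le6.$$

For $k=2$, Theorem 4.2(i) and its proof show that all critical vectors, with at most one exception, are price vectors of the two-arc facets described by Agra and Constantino (2006a). The possible exception is $p=a$ with $\alpha=\max\{az:z\in\mathcal Y\}<D$. Example 4.3 shows that it occurs.

**Example 4.4.** For $k=3$ and $M=5$, the construction gives $a=(16,26,69)$ and $D=79$. With a fourth arc of capacity $16$, it yields the facet

$$(20x_1-280y_1)+(4x_2-44y_2)+(5x_3-175y_3)+(2x_4-10y_4)\le180.$$

No facet with one arc per class has its price vector $(180,40,60,170)$.

## 5. Lifted partition inequalities for divisible capacities

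We keep the lower bounds at zero and assume $a_1\mid a_2\mid\dots\mid a_k$. Put $r_i=D\bmod a_i$, $s_i=a_i-r_i$ and $r_0=s_0=0$. For $1\le j\le i$, both $r_i-r_j$ and $s_i-s_j$ are nonnegative multiples of $a_j$.

For nonempty $I\subseteq\{1,\dots,k\}$, let $m(i)=m_I(i)$ be the largest element of $I\cup\{0\}$ not exceeding $i$. Define $\tau_0=1$ and

$$\tau_i=\begin{cases}\tau_{i-1}\,(s_{m(i-1)}+r_i)/a_i,&i\in I,\\ \tau_{i-1},&i\notin I,\end{cases}\qquad\lambda_i^I=\tau_{i-1}-\tau_i.$$

These numbers are nonnegative, and induction gives

$$\sum_{j\le i}\lambda_j^I=1-\tau_i,\qquad\sum_{j\le i}\lambda_j^Ir_j=\tau_is_{m(i)}.\tag{5.1}$$

Writing $v^+=\max\{v,0\}$, consider

$$\sum_{i=1}^k\sum_{t\in N_i}\Big[\sum_{j\le i}\lambda_j^I(x_t-r_jy_t)^++\tau_i\big(x_t-(a_i-s_{m(i)})y_t\big)^+\Big]\le\sum_{j=1}^k\lambda_j^I(D-r_j).\tag{5.2}$$

This stands for the linear inequalities obtained by replacing each positive part by its argument or by zero. The recursion for $\tau$ is a rescaled form of the product rule in the partition inequalities of Pochet and Wolsey (1995); see also Kianfar (2012). Our aim is to prove completeness.

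For $\lambda\in\mathbb R_+^k$ and $r\ge0$, define

$$\phi_i^\lambda(r)=\sum_{j\le i}\lambda_ja_j\Big\lceil\frac{r-r_j}{a_j}\Big\rceil,\qquad H_i^I(r)=\sum_{j\le i}\lambda_j^I(r-r_j)^++\tau_i(r-a_i+s_{m(i)})^+.$$

Every term of $\phi_i^\lambda(r)$ is nonnegative. The function $V^\lambda(d)=\sum_j\lambda_ja_j\lfloor d/a_j\rfloor$ satisfies

$$V^\lambda(D)=\sum_j\lambda_j(D-r_j),\qquad V^\lambda(D)-V^\lambda(D-r)=\phi_k^\lambda(r).\tag{5.3}$$

Moreover, if $p_i\le a_i\sum_{j\le i}\lambda_j$ for all $i$, then every $z\in\mathbb Z_+^k$ satisfies

$$pz\le\sum_j\lambda_j\sum_{i\ge j}a_iz_i\le V^\lambda(az).\tag{5.4}$$

**Proposition 5.1.** *Let $\lambda=\lambda^I$. Then $H_i^I\le\phi_i^\lambda$ on $[0,a_i]$. For $0\le l\le i$, equality holds at $r_l$. It also holds at $a_i-s_l$ if $l\ge m(i)$ or $l\in I\cup\{0\}$. The inequalities (5.2) are valid for $\mathcal X$.*

**Proof.** Put $m=m(i)$. For $r\le a_i-s_m$, the last term of $H_i^I$ vanishes and the comparison holds term by term. Term $j$ gives equality if $\lambda_j=0$, if $r\le r_j$, or if $a_j$ divides $r-r_j$. This covers the points $r_l$, and the points $a_i-s_l$ with $l\ge m$.

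Now let $r=a_i-s$ with $0\le s\le s_m$. By (5.1),

$$H_i^I(r)=(1-\tau_i)a_i-s,\qquad\phi_i^\lambda(r)=(1-\tau_i)a_i-\sum_{j\le i}\lambda_ja_j\Big\lfloor\frac{s+r_j}{a_j}\Big\rfloor.$$

Let $l\le i$ be the largest element of $I\cup\{0\}$ with $s_l\le s$. In the last sum the terms with $j>l$ vanish. The sum is therefore at most

$$\sum_{j\le l}\lambda_j(s+r_j)=(1-\tau_l)s+\tau_ls_l\le s,$$

with equality throughout when $s=s_l$. This proves the assertions about $H_i^I$.

Finally, take $p_i=(1-\tau_i)a_i=H_i^I(a_i)$ and $\alpha=V^\lambda(D)$. Every linear inequality in (5.2) has $g_t\le H_i^I$ for $t\in N_i$, and $H_i^I(0)=0$. Together with (5.3) and (5.4), this gives (2.2). ∎

**Theorem 5.2.** *Suppose that the lower bounds are zero, that $a_1\mid\dots\mid a_k$, and that the nonzero numbers among $r_1,\dots,r_k$ are distinct. Then $\mathcal P$ is described by the trivial inequalities, $\sum_tx_t\le D$ and (5.2). Separation takes $\mathcal O(nk)$ arithmetic operations, with $k$ part of the input.*

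**Proof.** Consider a nontrivial facet other than $\sum_tx_t\le D$, with price vector $(\alpha,p)$.

*A bound on $g_t$.* Put $\rho_0=0$, $\rho_i=\max\{\rho_{i-1},p_i/a_i\}$ and $\lambda_i=\rho_i-\rho_{i-1}$. For $d\ge0$,

$$\max\{pz:z\in\mathbb Z_+^k,\ az\le d\}=V^\lambda(d).$$

The upper bound is (5.4). To attain it, fill $d$ greedily from the largest capacity down. Then replace each module of size $a_i$ by $a_i/a_j$ modules of a class $j\le i$ with $p_j/a_j=\rho_i$, or discard it if $\rho_i=0$.

Proposition 4.1 now gives $\alpha=V^\lambda(D)$ and $\phi_k^\lambda(D-az^*)=0$. As $D-az^*>0$, we have $\lambda_j=0$ whenever $r_j=0$. If $j>i$ and $r_j>0$, the hypothesis gives $r_j\ge r_i+a_i$. Hence $\phi_k^\lambda=\phi_i^\lambda$ on $[0,a_i]$. Adding a module of load $r$ to $\xi(z)$, where $z$ attains $V^\lambda(D-r)$, yields

$$g_t(r)\le\phi_i^\lambda(r)\qquad(t\in N_i,\ 0\le r\le a_i).\tag{5.5}$$

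*A decomposition of $\lambda$.* We construct a family $\mathcal F$ of nonempty sets and weights $\omega_I>0$ with $\lambda=\sum_{I\in\mathcal F}\omega_I\lambda^I$, such that for all $I,J\in\mathcal F$ and all $i$,

$$m_I(i)\ge m_J(i)\quad\text{or}\quad m_I(i)\in J\cup\{0\}.\tag{5.6}$$

Start with the empty family. Suppose that a family of subsets of $\{1,\dots,j-1\}$ satisfies (5.6) and reproduces $\lambda_1,\dots,\lambda_{j-1}$. Moving weight from $I$ to $I\cup\{j\}$ preserves these coordinates and does not decrease coordinate $j$. Move weight continuously, taking the sets in nonincreasing order of their largest element, and stop when coordinate $j$ reaches $\lambda_j$. If all weight has been moved before then, give a suitable weight to $\{j\}$. This is possible because $\lambda_j^{\{j\}}=s_j/a_j>0$.

The only case of (5.6) that is neither inherited nor immediate is $i\ge j$, $j\in J$, $j\notin I$. Some weight then remains on $I$, so $J\ne\{j\}$, and the order of the moves gives $\max(J\setminus\{j\})\ge\max I$. By (5.6) for the previous family, $\max I\in J$, as required.

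*Domination.* Let $H_i=\sum_{I\in\mathcal F}\omega_IH_i^I$. Its breakpoints in $[0,a_i]$ are among the points $r_l$ with $l\le i$ and $a_i-s_{m_I(i)}$ with $I\in\mathcal F$. At these points and at both endpoints, Proposition 5.1 and (5.6) give $H_i^J=\phi_i^{\lambda^J}$ for every $J\in\mathcal F$. Thus $H_i=\phi_i^\lambda$ there. Since $g_t$ is affine, (5.5) implies $g_t\le H_i$ on all of $[0,a_i]$.

Now let $(y,x)$ satisfy the trivial inequalities and (5.2). Then

$$\sum_t(c_tx_t-f_ty_t)\le\sum_{I\in\mathcal F}\omega_I\sum_i\sum_{t\in N_i:\,y_t>0}y_tH_i^I(x_t/y_t)\le\sum_{I\in\mathcal F}\omega_IV^{\lambda^I}(D)=\alpha.$$

This proves completeness.

*Separation.* Given $(y,x)$, compute in $\mathcal O(nk)$ operations

$$A_j=\sum_{i\ge j}\sum_{t\in N_i}(x_t-r_jy_t)^+-(D-r_j),\qquad C_{m,i}=\sum_{t\in N_i}\big(x_t-(a_i-s_m)y_t\big)^+\quad(0\le m\le i).$$

The violation of (5.2) is $\sum_i(\lambda_i^IA_i+\tau_iC_{m(i),i})$. The terms from $i$ onwards have the common factor $\tau_{i-1}\ge0$, and otherwise depend on the earlier choices only through $m(i-1)$. Set $R(k+1,m)=0$. For $0\le m<i\le k$ and $\gamma=(s_m+r_i)/a_i$, let

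$$R(i,m)=\max\big\{C_{m,i}+R(i+1,m),\ (1-\gamma)A_i+\gamma\,(C_{i,i}+R(i+1,i))\big\}.$$

The two options correspond to $i\notin I$ and $i\in I$. Some inequality (5.2) is violated exactly when $R(1,0)>0$, and backtracking finds a most violated one. The recursion takes $\mathcal O(k^2)$ operations, and $k\le n$. ∎

**Example 5.3.** The hypothesis on the remainders cannot be dropped. Let $a=(2,4,8)$ and $D=9$, with one arc per class, and consider

$$(3x_1-3y_1)+(2x_2-2y_2)+(3x_3-11y_3)\le13.$$

Its price vector $(13,3,6,13)$ is admissible, and each arc has its last edge. The edge $2r-2$ contains the four affinely independent labels $e_0-e_3$, $e_0-3e_1$, $e_0-e_1-e_2$ and $e_2$. Also $e_0-e_3\in L_0\setminus\hat a^\perp$. By Theorem 3.1 the inequality defines a facet.

Here every linear inequality in (5.2) has coefficients in $\frac18\mathbb Z$ and right-hand side $4$, $6$ or $7$. None is a multiple of this facet. Such instances are covered by Theorem 3.2.

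## 6. Conclusion

The critical vectors and their planar envelopes describe $\mathcal P$ for any number of classes, with or without lower bounds. We have not optimized the exponent in Theorem 3.2, nor tested the inequalities computationally. Two questions remain open here: the true number of critical vectors for fixed $k$, and a closed form for divisible capacities with repeated nonzero remainders.
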